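# Constellation Arithmetic and the Edge-Channel Rate in a Many-Wavelength Four-Wave-Mixing Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—A receiver in a wavelength-division multiplexed (WDM) system can cancel four-wave mixing (FWM) from discrete interferers if the power is high enough. This paper determines how that power depends on the number $K$ of wavelengths, for the edge channel of an idealized, phase-matched FWM model with equal powers and a common interferer format. For every finite constellation with a rotational symmetry, the maximum achievable rate is found to within a constant that depends only on the constellation. For $M$-ary phase-shift keying (PSK) with $M\ge3$, the rate is governed by Euler's totient $\varphi$: on a fixed link, the interference-free rate is recovered at a power of order $K^{\varphi(M)/2-1}$. At a fixed power, a format with a rotational symmetry drives the rate to zero as $K\to\infty$, unless it lies on a line or in a scaled ring of imaginary quadratic integers. Among PSK formats, the exceptions are exactly $M=2,3,4,6$.

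## I. Introduction

The rate that one wavelength of an optical fiber can support depends on what the other wavelengths carry. The classical estimates replace the nonlinear interference by Gaussian noise and give a rate that peaks and then decays with power [1], [2]. Refined estimates let the noise level depend on the interferers' modulation format through its low-order moments [3], [4].

Agrell and Karlsson [5] showed that the dependence can be much stronger. They classified the possible assumptions on the interferers into *behavioral models* and compared them on a three-wavelength FWM channel. In their model (b), the interferers keep a fixed format and follow the power of the primary user. Gaussian interferers then force the rate to zero at high power. With quadrature PSK (QPSK) interferers, the receiver can identify and subtract the FWM product, and the rate approaches the interference-free capacity. They noted that this cancellation works for any discrete constellation once the power is large enough. Applying it to $M$-PSK with increasing $M$, they proved unbounded growth under model (c), where all users share one distribution.

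In related work, Agrell [6] proved that the rate under model (c) is nondecreasing for every channel. Ghozlan and Kramer [7] designed ring constellations that focus cross-phase modulation, and bounds for perturbative cross-phase modulation models appear in [8], [9]. For linear interference channels, the degrees of freedom are known to depend on arithmetic properties of the channel gains [10], [11]. We know of no work on the following question: *how much power does the cancellation in [5] need as wavelengths are added, and for which constellations does that power stay bounded?*

In this paper, we answer it for the $K$-wavelength version of the channel in [5]. Let $P$, $P_{\rm ase}$, and $S$ be the powers of the signal, the noise, and the FWM. Under model (b) with $M$-PSK interferers, $M\ge3$, the maximum achievable rate of the edge channel is

$$
C_1=\max\Big\{\log\Big(1+\frac{P}{P_{\rm ase}+S}\Big),\ \min\Big\{\log\Big(1+\frac{P}{P_{\rm ase}}\Big),\ \log\Big(1+\frac{P+S}{P_{\rm ase}}\Big)-\varphi(M)\log K\Big\}\Big\}+O(1), \tag{1}
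$$

with an error bound that depends only on $M$ (Theorem 15). Away from the two corners of (1), the gap can be closed as $K\to\infty$ (Theorem 16). A counting formula covers all finite constellations with a rotational symmetry (Theorem 14). Theorems 10 and 13 determine which formats with such a symmetry, discrete or not, leave a positive rate at fixed power as $K\to\infty$. In that limit, QPSK does and 8-PSK does not, although they generate the same FWM power.

The main tool is a bound on the characteristic function of the FWM sum that holds at all frequencies. Similar cubic sums count arithmetic progressions in random sets. Their limit laws were studied in [12], [13], and the combination of decoupling and hypercontractivity used below is in the spirit of [13].

Sec. II and III define the channel and the formats, and Sec. IV reduces the problem to the information that a noisy observation carries about the interference. Sec. V studies the distribution of the interference. Bounds follow in Sec. VI and VII and are combined in Sec. VIII. Sec. IX discusses their scope.

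Logarithms are binary, and $e(x)=\exp(2\pi ix)$. The variable $Z_t$ is zero-mean, circularly symmetric Gaussian with variance $t$, independent of everything else. The positive constants $c$, and those implied by $O(\cdot)$, $\lesssim$, and $\asymp$, may change from line to line. They depend on the interferer format but not on $K$, $t$, or the link parameters.

## II. System model

There are $K\ge3$ equally spaced wavelengths, and the primary user occupies wavelength 1 at the band edge. Collecting the FWM products that fall on it gives

$$
Y_1=X_1+\epsilon\sum_{\substack{j,k\ge2\\ j+k-1\le K}}X_jX_kX_{j+k-1}^*+N_1, \tag{2}
$$

where the inputs are independent, $\epsilon>0$, and $N_1$ is distributed as $Z_{P_{\rm ase}}$. For $K=3$, this is [5, Eq. (1)]. As in [5], the model is first-order, perfectly phase-matched, and free of self- and cross-phase modulation, and it is applied at all powers. The receiver observes only $Y_1$ and does not know the interferers' codebooks.

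Put $n=K-1$. Under model (b), $X_{j+1}=\sqrt P\,U_j$, where $U_1,\dots,U_n$ are independent copies of a variable $U$ with $\mathbb E|U|^2=1$. The law of $U$ is the *format*. The quantity of interest is

$$
C_1=\sup_{\mathbb E|X_1|^2=P}I(X_1;Y_1).
$$

Dividing (2) by $\epsilon P^{3/2}$ yields the equivalent channel

$$
Y=X+V+Z_v,\qquad V=\sum_{\substack{j,k\ge1\\ j+k\le n}}U_jU_kU_{j+k}^*, \tag{3}
$$

with input power $p=P/(\epsilon^2P^3)$ and noise power $v=P_{\rm ase}/(\epsilon^2P^3)$. Each term of $V$ has mean modulus at most 1, so $\mathbb E|V|\le n^2$.

## III. Interferer formats

**Every format in this paper is assumed symmetric**, meaning that $\zeta U$ has the same law as $U$ for some root of unity $\zeta$ of order $q\ge2$. Let $\mathcal X$ be the support of $U$. We distinguish three classes.

- *Finite constellations.* The set $\mathcal X$ is finite. The products $xyz^*$ with $x,y,z\in\mathcal X$ generate an additive group $\Lambda\subset\mathbb C$ of finite rank $r$, and $V\in\Lambda$. We fix a basis and identify $\Lambda$ with $\mathbb Z^r$. An element $\lambda$ then has both a modulus $|\lambda|$ in $\mathbb C$ and a Euclidean norm $\|\lambda\|$ in $\mathbb Z^r$.
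- *Field constellations.* The set $\mathcal X$ is finite, and for some $\alpha\ne0$ the rational span of $\mathcal X/\alpha$ is a nonreal number field $F$ closed under conjugation. With $\kappa=\alpha|\alpha|^2$, the group $\Lambda$ spans $\kappa F$, so $r$ is the degree of $F$. Square quadrature amplitude modulation (QAM) has $r=2$, and $M$-PSK with $M\ge3$ has $r=\varphi(M)$.
- *Crystallographic formats.* For some $\alpha\ne0$, either $\mathcal X\subset\alpha\mathbb R$ or $\mathcal X\subset\alpha\mathcal O$, where $\mathcal O$ is the ring of integers of an imaginary quadratic field. Since $e(1/M)$ has degree $\varphi(M)$, $M$-PSK is crystallographic exactly for $M=2,3,4,6$.

Let $\mathcal D$ be the additive group generated by the differences of points of $\mathcal X$. The identity $qx=\sum_{l<q}(x-\zeta^lx)$ gives

$$
q\mathcal X\subset\mathcal D. \tag{4}
$$

For a finite constellation and any additive map $f$ from the group generated by $\mathcal X$ to $\mathbb R$, symmetry also gives $q\,\mathbb Ef(U)=\mathbb Ef(\sum_{l<q}\zeta^lU)=0$. Of two distinct monomials in (3), one contains, to the first power, a variable absent from the other. The distinct monomials are therefore zero-mean and uncorrelated, both in $\mathbb C$ and in each coordinate of $\mathbb Z^r$. In particular,

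$$
s:=\mathbb E|V|^2=n(n-1)+(\mathbb E|U|^4-2)\lfloor n/2\rfloor\asymp n^2,
$$

and the FWM power in (1) is $S=\epsilon^2P^3s$.

For field constellations we need a form of Liouville's inequality. For $\gamma\in F$, let $|\gamma|_\perp$ be the largest $|\sigma(\gamma)|$ over the $r-2$ embeddings $\sigma:F\to\mathbb C$ other than the identity and conjugation. If $r=2$, set $|\gamma|_\perp=0$. Throughout, $0^0=1$.

**Lemma 1.** *Fix a finitely generated additive subgroup $\mathcal A\subset F$. For all $a,b>0$, the number of nonzero $\gamma\in\mathcal A$ with $|\gamma|\le a$ and $|\gamma|_\perp\le b$ is at most $c_{\mathcal A}\,a^2b^{r-2}$.*

*Proof.* Some positive integer multiple of $\mathcal A$ consists of algebraic integers. Taking field norms shows that $|\gamma|^2|\gamma|_\perp^{r-2}\ge c$ for nonzero $\gamma\in\mathcal A$. The points to be counted, together with 0, are thus separated in $\mathbb C$ by at least $d=cb^{1-r/2}$. If $a<d$, there are none. Otherwise there are at most $(1+2a/d)^2\le9a^2/d^2$. ∎

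## IV. Information theory

Define

$$
J(t)=I(V;V+Z_t)=h(V+Z_t)-\log(\pi et).
$$

A Gaussian input of power $t$ in (3) gives the mutual information

$$
I_{\rm G}(t)=h(V+Z_{v+t})-h(V+Z_v)=\log(1+t/v)-J(v)+J(v+t). \tag{5}
$$

The next lemma is a version of the observation of Zamir and Erez [14] that Gaussian inputs lose little on additive channels.

**Lemma 2.** *For every $t>0$,*
$$
I_{\rm G}(p)\le C_1\le I_{\rm G}(t)+\log\Big(1+\frac{p}{v+t}\Big).
$$
*In particular, $C_1\le I_{\rm G}(p)+1$.*

*Proof.* The first inequality holds by definition. For any input $X$ of power $p$,
$$
h(Y)\le h(X+V+Z_{v+t})=h(V+Z_{v+t})+I(X;X+V+Z_{v+t}).
$$
The last term is at most $\log(1+p/(v+t))$ by data processing. Now subtract $h(V+Z_v)$. ∎

The three rates appearing in (1) are

$$
R_{\rm GN}=\log\Big(1+\frac p{v+s}\Big),\qquad R_0=\log\Big(1+\frac pv\Big),\qquad R_{\rm sum}=\log\Big(1+\frac{p+s}v\Big).
$$

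For finite constellations, data processing and the Gaussian maximum-entropy bound give

$$
C_1\le\min\{R_0,\ R_{\rm sum}-J(v)\},\qquad J(t)\le\min\{H(V),\ \log(1+s/t)\}. \tag{6}
$$

We also use that a nonnegative integer variable of mean $x$ has entropy at most $g(x)=(1+x)\log(1+x)-x\log x$. The function $g$ is increasing, satisfies $g(x)\le\log(1+x)+\log e$, and tends to 0 as $x\to0$.

Higher moments are controlled by the following consequence of hypercontractivity [15, Th. 10.21].

**Lemma 3.** *Let $f$ be a real function of independent copies of a finitely supported variable, and suppose that $f$ is a sum of functions of at most three copies each. For $k\ge2$, $\mathbb E|f|^k\le A(\mathbb Ef^2)^{k/2}$, where $A$ depends only on $k$ and the smallest point probability.*

## V. Statistics of the interference

The terms of $V$ are dependent. We extract independent pieces by Weyl differencing, as in [16], and separate them with a progression-free set, a device of Ruzsa and Szemerédi [17].

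Let $D_j,D_j',D_j''$ be independent, each distributed as the difference of two independent copies of $U$. For an integer $b\ge1$, define

$$
T_b=2\sum_{j,k=1}^bD_jD_k'(D_{j+k}'')^*,\qquad \beta_b(\ell)=\mathbb E\,e(\ell(T_b)).
$$

Here $\ell$ is a real-linear functional on $\mathbb C$ or, for a finite constellation, any additive map $\Lambda\to\mathbb R$. Given all $D_j$ and $D_k'$, the variable $\ell(T_b)$ is a difference of two independent, identically distributed variables. Hence $0\le\beta_b(\ell)\le1$.

**Lemma 4.** *With $m=\frac12\sqrt{\lfloor n/(10b)\rfloor}$,*
$$
|\mathbb E\,e(\ell(V))|^8\le\beta_b(\ell)^m.
$$

*Proof.* Assume $L=\lfloor n/(10b)\rfloor\ge1$, as the claim is otherwise trivial. Let $\mathcal S$ be the set of integers in $[0,L)$ whose ternary digits are all 0 or 1. Then $|\mathcal S|\ge\sqrt L/2$, and $a+a'=2a''$ holds in $\mathcal S$ only if $a=a'=a''$. For $a\in\mathcal S$, put

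$$
\begin{aligned}
A_a&=2b(L+a)+\{1,\dots,b\},\\
B_a&=2b(2L+a)+\{1,\dots,b\},\\
E_a&=2b(3L+2a)+\{1,\dots,2b\}.
\end{aligned}
$$

The unions $A$, $B$, $E$ of these blocks lie in $(2bL,4bL]$, $(4bL,6bL]$, and $(6bL,10bL]$, respectively. The sumset $A_a+B_{a'}$ meets $E_{a''}$ only if $a+a'=2a''$, and $A_a+B_a\subset E_a$.

If $W,W',\tilde W$ are independent and $W'$ has the law of $W$, the Cauchy–Schwarz inequality gives
$$
|\mathbb E\,e(f(W,\tilde W))|^2\le\mathbb E\,e\big(f(W,\tilde W)-f(W',\tilde W)\big).
$$
Apply this successively to the variables indexed by $A$, by $B$, and by $E$. A monomial survives the three differences only if it has one index in each set. Its largest index $j+k$ must then lie in $E$, so it is $2U_jU_kU_{j+k}^*$ with $j\in A_a$ and $k\in B_a$ for a single $a$. The third difference of $V$ is therefore a sum of $|\mathcal S|$ independent copies of $T_b$. ∎

For a finite constellation, let $\Gamma\subset\Lambda=\mathbb Z^r$ be the group generated by the values of $T_1$. Let
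$$
\Gamma^\vee=\{\theta\in\mathbb R^r:\theta\cdot\lambda\in\mathbb Z\text{ for all }\lambda\in\Gamma\}.
$$
By (4), $2q^3\Lambda\subset\Gamma$. Hence $\Gamma^\vee$ is a lattice with $\mathbb Z^r\subset\Gamma^\vee\subset(2q^3)^{-1}\mathbb Z^r$. Matching the block length $b$ to the frequency gives decay on the scale $1/n$.

**Lemma 5.** *For a finite constellation and $\theta\in\mathbb R^r$ at distance $\delta$ from $\Gamma^\vee$,*
$$
|\mathbb E\,e(\theta\cdot V)|\lesssim\exp(-c\sqrt{n\delta}).
$$

*Proof.* Assume $\delta>0$. Since $T_b\in\Gamma$, the function $\beta_b(\theta)$ is $\Gamma^\vee$-periodic, and in bounding it we may take $\|\theta\|=\delta$.

Any two of the $b^2$ summands of $\theta\cdot T_b$ are uncorrelated, because changing the sign of a suitable $D_j$ or $D_k'$ negates exactly one of them. The values of $T_1$ span $\mathbb R^r$, so
$$
\mathbb E(\theta\cdot T_b)^2=b^2\,\mathbb E(\theta\cdot T_1)^2\asymp b^2\delta^2.
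$$
By Lemma 3, the fourth moment is $O(b^4\delta^4)$. Since $\cos x\le1-x^2/2+x^4/24$, there is $c_0>0$ such that $\beta_b(\theta)\le1-cb^2\delta^2$ whenever $b\delta\le c_0$.

If $\delta\le c_0$, choose $b=\lfloor c_0/\delta\rfloor\ge c_0/(2\delta)$, which gives $\beta_b(\theta)\le1-c$. If $\delta>c_0$, choose $b=1$. The same bound then holds by compactness, since $\beta_1$ is continuous, periodic, and equal to 1 only on $\Gamma^\vee$. In both cases $b\lesssim1/\delta$, so Lemma 4 applies with $m\ge c\sqrt{n\delta}-\frac12$. ∎

**Lemma 6.** *For a finite constellation, $\mathbb E\|V\|^k\lesssim n^k$ for each fixed $k\ge1$, and*
$$
H(V)=r\log n+O(1).
$$

*Proof.* Each coordinate of $V$ is a sum of $O(n^2)$ bounded, zero-mean, uncorrelated terms. Lemma 3 then gives the moment bound. Each coordinate thus has entropy at most $1+g(O(n))\le\log n+O(1)$.

Conversely, Fourier inversion and Lemma 5 give, for every $\lambda$,
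$$
\Pr(V=\lambda)\le\int_{[0,1]^r}|\mathbb E\,e(\theta\cdot V)|\,d\theta\lesssim[\Gamma^\vee:\mathbb Z^r]\int_{\mathbb R^r}\exp(-c\sqrt{n\|\theta\|})\,d\theta\lesssim n^{-r}.
$$
Hence $H(V)\ge r\log n-O(1)$. ∎

We also need a central limit theorem. Its analogue for three-term progressions is proved in [12]. The hypothesis $\mathbb EU^2=0$ is automatic when $q\ge3$.

**Lemma 7.** *For a finite constellation with $\mathbb EU^2=0$, $V/\sqrt s$ converges in distribution to $Z_1$ as $n\to\infty$.*

*Proof.* The terms with $j=k$ have total variance $O(n)$ and can be dropped. What remains is $2\sum_\tau V_\tau$, with one monomial $V_\tau$ for each triple $\tau=\{j,k,j+k\}$, $j<k$. There are $(1+o(1))s/4$ triples. One index lies in $O(n)$ of them, and two indices lie together in at most two.

Expand a mixed moment as a sum over lists of triples. A list contributes only if every index in it occurs at least twice. Split the list into connected components under intersection. A component with $l$ triples has at most $3l/2$ distinct indices.

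Order the triples of a component so that each after the first meets an earlier one. The first can be chosen in $O(n^2)$ ways. A later one has $O(n)$ choices if it brings two new indices and $O(1)$ choices otherwise. At most $(3l/2-3)/2$ later triples bring two new indices. There are thus $O(n^{(3l+2)/4})$ such components, which is $o(n^l)$ for $l\ge3$.

After normalization, only lists made of disjoint pairs of equal triples contribute in the limit. Since $\mathbb EV_\tau^2=0$ and $\mathbb E|V_\tau|^2=1$, the mixed moment of order $(a,a')$ tends to $a!$ if $a=a'$ and to 0 otherwise. These are the moments of $Z_1$, and they determine its law. ∎

## VI. Upper bounds

For a finite constellation, the points of $\Lambda$ that noise of power $t$ can confuse with 0 are counted by

$$
\mathcal N(t)=\#\{\lambda\in\Lambda:\ \|\lambda\|\le n,\ |\lambda|^2\le t\}\ge1. \tag{7}
$$

**Lemma 8.** *For a finite constellation, $J(t)\le r\log n-\log\mathcal N(t)+O(1)$.*

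*Proof.* Tile $\mathbb C$ by half-open squares of side $\sqrt t$, and let $Q$ be the square containing $V$. Given $Q$, the variance of $V$ is at most $t/2$. Hence $J(t)\le H(Q)+\log(3/2)$.

Fix an integer $k\ge0$ and consider the squares that contain a point of $\Lambda$ with norm at most $kn$. Choose one such point in each, and add to it each of the $\mathcal N(t)$ points in (7). Every sum has norm at most $(k+1)n$ and arises from at most nine squares. The number of these squares is therefore $O((k+1)^rn^r/\mathcal N(t))$.

The variable $\rho=\lceil\|V\|/n\rceil$ has bounded mean by Lemma 6, and hence bounded entropy. Thus
$$
H(Q)\le H(\rho)+H(Q|\rho)\le r\log n-\log\mathcal N(t)+O(1).\qquad∎
$$

The remaining two results of this section hold for all symmetric formats. For $\xi\in\mathbb C$, write $\beta(\xi)=\mathbb E\,e(\operatorname{Re}(\xi T_1))$.

**Lemma 9.** *If the format is not crystallographic, then $\beta(\xi)<1$ for every $\xi\ne0$.*

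*Proof.* Suppose that $\beta(\xi)=1$ for some $\xi\ne0$. Then $\ell(u)=\operatorname{Re}(2\xi u)$ takes integer values at $xyz^*$ for all differences $x,y,z$ of support points. By additivity, the same holds for all $x,y,z\in\mathcal D$.

If $\mathcal D$ lies in a line, then so does $\mathcal X$ by (4). Otherwise, rescale $\mathcal D$ and $\xi$ so that $\mathcal D$ contains 1 and a nonreal number $\omega$. The functionals $\ell(u)$ and $\ell(\omega u)$ are linearly independent, so
$$
\Omega=\{u\in\mathbb C:\ \ell(u)\in\mathbb Z,\ \ell(\omega u)\in\mathbb Z\}
$$
is a planar lattice. It contains $yz^*$ for all $y,z\in\mathcal D$, and in particular $\mathcal D$, $\omega^*$, and $|\omega|^2$.

Since $1,\omega\in\Omega$, some positive integer multiple of $\Omega$ lies in $\mathbb Z+\omega\mathbb Z$. The real elements $\omega+\omega^*$ and $|\omega|^2$ of $\Omega$ are therefore rational. So $\mathbb Q(\omega)$ is an imaginary quadratic field, and a positive integer multiple of $\mathcal D$ lies in its ring of integers. By (4), the format is crystallographic. ∎

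**Theorem 10.** *Fix $P$, $\epsilon$, and $P_{\rm ase}$. For every symmetric format that is not crystallographic, $C_1\to0$ as $K\to\infty$. The convergence is uniform over any family of such formats for which $\beta$ is uniformly bounded away from 1 on each compact subset of $\mathbb C\setminus\{0\}$.*

*Proof.* Let $\mu$ be the law of $V$. We first show that

$$
\|f*\mu\|_1\to0\quad\text{for every } f\in L^1(\mathbb C)\text{ with }\textstyle\int f=0. \tag{8}
$$

Any such $f$ is an $L^1$ limit of functions whose Fourier transforms have compact support in $\mathbb C\setminus\{0\}$ [18, Sec. 2.6], so it suffices to treat those. They belong to $L^2$. By Lemma 9 and continuity, $\beta\le\beta_0<1$ on the support. Lemma 4 with $b=1$ and Plancherel's theorem give $\|f*\mu\|_2\le\beta_0^{m/8}\|f\|_2$, where $m\asymp\sqrt n$ for large $n$. Split the integral at $|y|=2n^3$ and use $\Pr(|V|>n^3)\le1/n$:
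$$
\|f*\mu\|_1\le2\sqrt\pi\,n^3\beta_0^{m/8}\|f\|_2+\int_{|y|>n^3}|f|+\frac{\|f\|_1}{n}\to0.
$$

Next, fix $t$ and let the input $X$ in (3) be Gaussian with power $t$. Let $W$ be the density of the law of $(X,Y)$ with respect to the product of its marginals, and let $\mathbb E_0$ denote expectation under that product. Apply (8) to the density of $x+Z_v$ minus the density of $Z_{v+t}$, and average over $x$. By dominated convergence, $\mathbb E_0|W-1|\to0$.

Without $V$, a Gaussian integral gives $\mathbb E_0W^2=(1+t/v)^2$. Adding $V$ cannot increase this value, by data processing for the $\chi^2$ divergence. Since $W\ln W\le\sqrt W\,(W-1)^+$, the Cauchy–Schwarz inequality yields
$$
I_{\rm G}(t)=\mathbb E_0[W\log W]\le(\log e)\big(\mathbb E_0|W-1|\cdot\mathbb E_0W^2\big)^{1/2}\to0.
$$
Lemma 2 now gives $\limsup_KC_1\le\log(1+p/(v+t))$, and $t$ is arbitrary. The format entered the estimates only through $\beta_0$, which proves the uniformity. ∎

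## VII. Lower bounds

To bound $J(t)=H(V)-H(V|V+Z_t)$ from below, we let the receiver guess the value of $V$ and bound the entropy by the expected number of guesses, as in [19].

**Lemma 11.** *For a finite constellation,*
$$
H(V|V+Z_t)\le\log\mathcal N(t)+O(1). \tag{9}
$$
*For a field constellation,*
$$
H(V|V+Z_t)\le g(c\,tn^{r-2}). \tag{10}
$$

*Proof.* Given $y=V+Z_t$, list $\Lambda$ in increasing order of $\max\{\|\lambda\|/n,\ |\lambda-y|/\sqrt t\}$, with a fixed rule for ties. Let $\nu$ be the number of points preceding $V$. Since $y$ and $\nu$ determine $V$,
$$
H(V|V+Z_t)\le H(\nu)\le g(\mathbb E\nu).
$$
Put $\rho=\max\{\|V\|/n,\ |Z_t|/\sqrt t\}$. Lemma 6 gives $\mathbb E\rho^r\lesssim1$.

Extend the inclusion $\Lambda\subset\mathbb C$ to a linear map $\Pi:\mathbb R^r\to\mathbb C$, and consider the symmetric convex body
$$
\mathcal B=\{x:\|x\|\le n,\ |\Pi x|\le\sqrt t\}.
$$
If $\lambda$ precedes $V$, then $\lambda-V$ is a nonzero point of $\Lambda$ in $2\rho\mathcal B$. By the usual volume argument, $2\rho\mathcal B$ is covered by at most $(1+8\rho)^r$ translates of $\mathcal B/2$. Each translate contains at most $\mathcal N(t)$ points of $\Lambda$, since their differences lie in $\mathcal B$. Thus $\mathbb E\nu\lesssim\mathcal N(t)$, which proves (9).

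For a field constellation, $|\lambda/\kappa|_\perp\lesssim\|\lambda\|$. Lemma 1 with $\mathcal A=\Lambda/\kappa$ then gives $\nu\lesssim\rho^r\,tn^{r-2}$, which proves (10). ∎

When $tn^{r-2}$ is large, the noise hides the discreteness of $V$, and $J(t)$ approaches its Gaussian upper bound.

**Lemma 12.** *Consider a field constellation with $\mathbb EU^2=0$. If $n\to\infty$ and $t=t(n)$ satisfies $tn^{r-2}\to\infty$, then $J(t)=\log(1+s/t)-o(1)$.*

*Proof.* By Lemma 7, $\tilde V=(V+Z_t)/\sqrt{s+t}$ converges in distribution to $Z_1$. It suffices to show that its characteristic function converges in $L^1$. Indeed, the densities $f_n$ of $\tilde V$ then converge uniformly and have a common bound $B$. Fatou's lemma, applied to $f_n\log(B/f_n)\ge0$, gives $\liminf h(\tilde V)\ge\log(\pi e)$. Together with (6), this is the claim.

For those $n$ with $t\ge s$, the Gaussian factor of the characteristic function provides an integrable majorant. Assume therefore that $t<s$, so that $s+t\asymp n^2$.

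The $r$ embeddings of $F$ are linearly independent. Hence every $\theta\in\mathbb R^r$ has a unique representation
$$
\theta\cdot\lambda=\sum_\sigma\theta_\sigma\,\sigma(\lambda/\kappa),
$$
and $\|\theta\|\asymp\max_\sigma|\theta_\sigma|$. The trace form is nondegenerate and $\Gamma^\vee\subset\mathbb Q^r$. The points of $\Gamma^\vee$ thus have $\theta_\sigma=\sigma(\gamma)$, where $\gamma$ ranges over a finitely generated subgroup $\mathcal A\subset F$. The functional $\lambda\mapsto2\operatorname{Re}(\xi\lambda/\kappa)$ has coordinates $(\xi,\xi^*,0,\dots,0)$. Its distance from $\Gamma^\vee$ is comparable to $\min_{\gamma\in\mathcal A}(|\xi-\gamma|+|\gamma|_\perp)$.

Let $\psi(\xi)=\mathbb E\,e(2\operatorname{Re}(\xi(V+Z_t)/\kappa))$ and $w(x)=\exp(-c\sqrt x)$. Lemma 5 and the Gaussian factor give
$$
|\psi(\xi)|\lesssim\sum_{\gamma\in\mathcal A}w\big(n|\xi-\gamma|+n|\gamma|_\perp+\sqrt t\,|\xi|\big).
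$$
Since $\sqrt t\lesssim n$, we have $\sqrt t\,|\gamma|\lesssim\sqrt t\,|\xi|+n|\xi-\gamma|$. After decreasing $c$,

$$
|\psi(\xi)|\lesssim\sum_{\gamma\in\mathcal A}w(n|\xi-\gamma|)\,w(\rho_\gamma),\qquad\rho_\gamma=\max\{\sqrt t\,|\gamma|,\ n|\gamma|_\perp\}. \tag{11}
$$

By Lemma 1, the number of nonzero $\gamma$ with $\rho_\gamma\le x$ is $O(x^r/(tn^{r-2}))$ for every $x>0$. Consequently,
$$
\sum_{\gamma\ne0}w(\rho_\gamma)\lesssim\frac1{tn^{r-2}}\int_0^\infty x^r|w'(x)|\,dx\to0.
$$
Now replace $\xi$ by $\xi/\sqrt{s+t}$ in (11). The term $\gamma=0$ is bounded by a fixed integrable function, and the sum of the other terms tends to zero in $L^1$. Pointwise convergence therefore implies $L^1$ convergence. ∎

The converse of Theorem 10 follows because crystallographic formats confine $V$ to a set that does not depend on $K$. This is the alignment idea behind [7], [10].

**Theorem 13.** *For a crystallographic format and fixed $P$, $\epsilon$, and $P_{\rm ase}$, we have $\inf_KC_1>0$. For every $K$,*
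$$
C_1\ge\tfrac12\log(1+2p/v)\quad\text{if }\mathcal X\subset\alpha\mathbb R,\qquad C_1\ge R_0-g\big(c(p+v)\big)\quad\text{if }\mathcal X\subset\alpha\mathcal O.
$$

*Proof.* In the first case, $V\in\alpha\mathbb R$, and a real Gaussian input in the perpendicular direction achieves the stated rate.

In the second case, $V$ lies in the planar lattice $\alpha|\alpha|^2\mathcal O$. List its points by distance from $Y$. The number preceding $V$ is at most the number of nonzero lattice points of modulus at most $2|X+Z_v|$, which is $O(|X+Z_v|^2)$. As in Lemma 11, every input of power $p$ satisfies

$$
I(X;Y)\ge I(X;Y|V)-H(V|Y)\ge I(X;X+Z_v)-g\big(c(p+v)\big). \tag{12}
$$

A Gaussian input gives the stated bound.

For positivity, take a nonconstant character $\chi(y)=e(\operatorname{Re}(\xi y))$ that equals 1 on the lattice. Then $\chi(Y)=\chi(X+Z_v)$ does not depend on $K$. Its conditional mean given $X$ is a positive multiple of $\chi(X)$, so $I(X;\chi(Y))>0$ for Gaussian $X$. ∎

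## VIII. Results

### A. Behavioral model (b): the rate to within a constant

**Theorem 14.** *For every finite symmetric constellation and all $K\ge3$, $P$, $\epsilon$, and $P_{\rm ase}$,*
$$
C_1=R_0-\log\frac{\mathcal N(p+v)}{\mathcal N(v)}+O(1).
$$

*Proof.* Lemmas 6 and 8 and (9) give $J(t)=r\log n-\log\mathcal N(t)+O(1)$. Substitute this into (5) and apply Lemma 2. ∎

For field constellations, the formula becomes explicit.

**Theorem 15.** *For every symmetric field constellation of degree $r$ and all $K\ge3$, $P$, $\epsilon$, and $P_{\rm ase}$,*
$$
C_1=\max\big\{R_{\rm GN},\ \min\{R_0,\ R_{\rm sum}-r\log K\}\big\}+O(1).
$$

*Proof.* By Lemma 6 and (10),
$$
J(t)\ge r\log n-\log(1+tn^{r-2})-O(1)\ge\min\{r\log n,\ \log(n^2/t)\}-O(1).
$$
Combining this with $J(t)\ge0$, $s\asymp n^2$, and (6) gives
$$
J(t)=\min\{r\log K,\ \log(1+s/t)\}+O(1).
$$
Substitute into (5) with $t=p$. Up to $O(1)$, the result is $R_0$ if $r\log K\le\log(1+s/(p+v))$, it is $R_{\rm GN}$ if $r\log K\ge\log(1+s/v)$, and it is $R_{\rm sum}-r\log K$ in between. Lemma 2 completes the proof. ∎

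Taking $r=\varphi(M)$ proves (1). The same expression describes a receiver facing one interferer with a known Gaussian codebook of rate $r\log K$ [20]. Here no codebook is known, and the values of the FWM sum play the role of one.

### B. Behavioral model (b): many wavelengths

The corners of Theorem 15 are located by $\Delta=\epsilon^2P^3K^{2-r}$, which is of the order of the FWM power divided by $2^{H(V)}$.

**Theorem 16.** *Consider a symmetric field constellation with $\mathbb EU^2=0$. Let $K\to\infty$, with $P$, $\epsilon$, and $P_{\rm ase}$ depending arbitrarily on $K$.*

1. *If $\Delta/P_{\rm ase}\to0$, then $C_1=R_{\rm GN}+o(1)$.*
2. *If $\Delta/P_{\rm ase}\to\infty$ and $\Delta/P\to0$, then $C_1=R_{\rm sum}-H(V)+o(1)$.*
3. *If $\Delta/(P+P_{\rm ase})\to\infty$, then $C_1=R_0-o(1)$.*

*Proof.* We have $vn^{r-2}\asymp P_{\rm ase}/\Delta$ and $(p+v)n^{r-2}\asymp(P+P_{\rm ase})/\Delta$. If $tn^{r-2}\to\infty$, Lemma 12 gives $J(t)=\log(1+s/t)-o(1)$. If $tn^{r-2}\to0$, then (10) gives $J(t)=H(V)-o(1)$. In each case, these estimates determine $J(v)$ and $J(p+v)$, and (5) shows that $I_{\rm G}(p)$ has the claimed value. The matching upper bound from (6) is $R_{\rm sum}-J(v)$ in the first two cases and $R_0$ in the third. ∎

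The first case is a regime in which the Gaussian-noise lower bound of [5, Th. 8], extended to $K$ wavelengths, is asymptotically exact although the interferers are discrete.

For a fixed link and $P=K^a$ with $a>0$, Theorem 15 gives
$$
\lim_{K\to\infty}\frac{C_1}{\log K}=\min\{a,\ (3a-r+2)^+\}.
$$
The rate thus begins to recover at a power of order $K^{(r-2)/3}$ and rejoins the interference-free capacity at a power of order $K^{(r-2)/2}$. Table I lists these orders. They are not monotonic in $M$: for large $K$, 12-PSK interferers are much easier to cancel than 7-PSK interferers. All PSK entries have the same FWM power.

**Table I.** Order of the power thresholds as $K\to\infty$.

| Interferers | $r$ | Recovery begins | Recovery complete |
|---|---|---|---|
| 3-, 4-, 6-PSK; square QAM | 2 | $1$ | $1$ |
| 5-, 8-, 10-, 12-PSK | 4 | $K^{2/3}$ | $K$ |
| 7-, 9-, 14-PSK | 6 | $K^{4/3}$ | $K^2$ |
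| 15-, 16-PSK | 8 | $K^2$ | $K^3$ |
| 11-PSK | 10 | $K^{8/3}$ | $K^4$ |
| 13-PSK | 12 | $K^{10/3}$ | $K^5$ |

### C. Behavioral model (c): the PSK envelope

Let $R_{\rm PSK}(K,P)$ be the supremum over $M\ge2$ of $I(X_1;Y_1)$ when all users transmit uniform $M$-PSK at power $P$. For $K=3$, this envelope is unbounded in $P$ [5]. If the limit in $K$ is taken first, it saturates.

**Theorem 17.** *Fix $\epsilon$ and $P_{\rm ase}$. For every $P$,*
$$
\limsup_{K\to\infty}R_{\rm PSK}(K,P)\le\log6,
$$
*and $\liminf_{K\to\infty}R_{\rm PSK}(K,P)$ tends to $\log6$ as $P\to\infty$.*

*Proof.* Uniform $M$-PSK can be coupled to within $2\pi/M$ of the uniform law on the unit circle. Its function $\beta$ therefore converges locally uniformly, as $M\to\infty$, to that of the circle, which is not crystallographic. By Lemma 9, the formats with $M\notin\{2,3,4,6\}$ satisfy the uniformity condition of Theorem 10. Their mutual informations are at most the corresponding values of $C_1$, so they tend to zero uniformly in $M$.

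The remaining four formats carry at most $\log6$ bits. For 6-PSK, the right-hand side of (12) does not depend on $K$ and tends to $\log6$ as $P\to\infty$. ∎

## IX. Conclusions and discussion

With three wavelengths, the relevant distinction in [5] was between discrete and Gaussian interferers. With many wavelengths, discreteness is no longer enough. Among symmetric formats, the crystallographic ones are exactly those that leave the edge channel a positive rate at fixed power. For field constellations, the power needed for cancellation is set by the degree of the field, which is not reflected in the FWM power.

The results concern the edge channel of the idealized model (2), and the recovery thresholds lie outside the weakly nonlinear regime in which that model is derived. The constants in Theorems 14 and 15 have not been evaluated and may be large. The lower bounds also use that all FWM coefficients are integer multiples of one number, which requires phase matching and mutually coherent carriers. Theorem 10 does not need this coherence. If each distinct FWM product carries its own phase factor, Lemma 4 with $b=1$ gives a product of values of $\beta$ on one circle, and the rest of the proof is unchanged. The corresponding rate formulas for inner wavelengths and for dispersive links remain open.

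## References

[1] A. Splett, C. Kurtzke, and K. Petermann, "Ultimate transmission capacity of amplified optical fiber communication systems taking into account fiber nonlinearities," in *Proc. ECOC*, 1993.

[2] P. P. Mitra and J. B. Stark, "Nonlinear limits to the information capacity of optical fibre communications," *Nature*, vol. 411, 2001.

[3] M. Secondini, E. Forestieri, and G. Prati, "Achievable information rate in nonlinear WDM fiber-optic systems with arbitrary modulation formats and dispersion maps," *J. Lightw. Technol.*, vol. 31, 2013.

[4] R. Dar, M. Feder, A. Mecozzi, and M. Shtaif, "Properties of nonlinear noise in long, dispersion-uncompensated fiber links," *Opt. Express*, vol. 21, 2013.

[5] E. Agrell and M. Karlsson, "Influence of behavioral models on multiuser channel capacity," *J. Lightw. Technol.*, vol. 33, no. 17, pp. 3507–3515, 2015. arXiv:1501.00950.

[6] E. Agrell, "Conditions for a monotonic channel capacity," *IEEE Trans. Commun.*, vol. 63, 2015. arXiv:1209.2820.

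[7] H. Ghozlan and G. Kramer, "Models and information rates for multiuser optical fiber channels with nonlinearity and dispersion," *IEEE Trans. Inf. Theory*, vol. 63, 2017. arXiv:1503.03124.

[8] V. Ramachandran, G. Liga, A. Barreiro, and A. Alvarado, "Capacity region bounds for the K user dispersive nonlinear optical WDM channel with peak power constraints," arXiv:2110.09405, 2021.

[9] V. Ramachandran, "Capacity bounds for optical interference channels subject to average power constraints," arXiv:2610.19715, 2026.

[10] R. H. Etkin and E. Ordentlich, "The degrees-of-freedom of the K-user Gaussian interference channel is discontinuous at rational channel coefficients," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[11] Y. Wu, S. Shamai, and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[12] R. Berkowitz, A. Sah, and M. Sawhney, "Number of arithmetic progressions in dense random subsets of $\mathbb Z/n\mathbb Z$," arXiv:1907.11807, 2019.

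[13] A. Sah and M. Sawhney, "Local limit theorems for subgraph counts," *J. London Math. Soc.*, vol. 105, 2022.

[14] R. Zamir and U. Erez, "A Gaussian input is not too bad," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[15] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[16] B. J. Birch, "Forms in many variables," *Proc. Roy. Soc. London A*, vol. 265, 1962.

[17] I. Z. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles," *Colloq. Math. Soc. János Bolyai*, vol. 18, 1978.

[18] W. Rudin, *Fourier Analysis on Groups*. Interscience, 1962.

[19] J. L. Massey, "Guessing and entropy," in *Proc. IEEE Int. Symp. Inf. Theory*, 1994.

[20] F. Baccelli, A. El Gamal, and D. N. C. Tse, "Interference networks with point-to-point codes," *IEEE Trans. Inf. Theory*, vol. 57, 2011.
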